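# On the exact order of convergence of the successive rank-1 decomposition of higher-order supersymmetric tensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wang and Qi proved that repeated subtraction of best supersymmetric rank-1 approximations expands every real supersymmetric tensor in a convergent series. The convergence is now known to be at least linear. We prove that, for order $m\ge3$, it is exactly linear unless the tensor is orthogonally diagonalizable. The relative error after $k$ steps is at least $\big(d/(\sqrt{2m}\,5^k)\big)^{m-1}$, where $d$ is the relative distance to the orthogonally diagonalizable tensors. This holds in every dimension $n$, even if arbitrary eigenpairs replace best approximations. With best approximations, every step after the $n$th retains at least the fraction $8^{-m/2}n^{2-m}$ of the error, and this exponent of $n$ is optimal. We also show that infinite runs nearly attain the known upper estimate of the number of steps in two cases: up to a power of $\ln n$ for $m=4$ and large $n$, with a suitable choice among tied maximizers, and up to a constant for $n=2$ and $m\ge32$.

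KEY WORDS: higher-order tensors; rank-1 approximation; supersymmetry; deflation; order of convergence

## 1. INTRODUCTION

A real tensor of order $m$ and dimension $n$ is supersymmetric if permuting the indices leaves its entries unchanged. We write $\mathscr S_{m,n}$ for the space of these tensors. Its simplest elements are the rank-1 tensors $\lambda u^m$, where $u^m$ is the $m$-fold outer power of a unit vector $u$. Expansions in such terms play the role that the eigenvalue decomposition plays for symmetric matrices.

Wang and Qi [1] studied the greedy method that starts from $\mathscr T^{(1)}=\mathscr T$ and obtains $\mathscr T^{(k+1)}$ by subtracting a best rank-1 approximation $\lambda_ku_k^m$ from $\mathscr T^{(k)}$. Their main result [1, Theorem 2.1] states that an infinite run satisfies $\mathscr T=\sum_k\lambda_ku_k^m$ and $\|\mathscr T\|^2=\sum_k\lambda_k^2$. They also proved that the method stops within $n$ steps on orthogonally diagonalizable tensors [1, Theorem 2.2].

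Qi [2] supplied a rate; see also [3]. If $\alpha_{m,n}$ is the least ratio of the spectral norm to the Frobenius norm on $\mathscr S_{m,n}$, then

$$\|\mathscr T^{(k+1)}\|^2\le(1-\alpha_{m,n}^2)\|\mathscr T^{(k)}\|^2\le(1-n^{1-m})\|\mathscr T^{(k)}\|^2. \tag{1}$$

Kozhasov and Tonelli-Cueto [4, Theorem 1.2] showed that $\alpha_{m,n}^2$ has exact order $n^{1-m}$ for fixed $m$, and improved the second inequality when $m$ is large compared with $n\ge3$. For binary tensors, $\alpha_{m,2}^2=2^{1-m}$ [5].

These results concern the worst single step and do not determine the behaviour of a run. For instance, the identity matrix gives equality in (1) at the first step, yet its run ends after $n$ steps. For higher orders, one step may increase the rank [6]. Horobet and Teixeira Turatti [7] showed that finite deflation of a symmetric tensor leads only to the weakly orthogonally decomposable tensors; see also [8]. Mu, Hsu and Goldfarb [9] analysed the first steps near an orthogonally diagonalizable tensor. Lower bounds for matching pursuit, such as [10], use specially constructed dictionaries in infinite dimension. To our knowledge, it has not been determined whether an infinite run can converge superlinearly, or whether it can remain as slow as (1) permits.

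We answer the first question for all $m\ge3$ and the second in two cases. Our contributions are the following.

- We bound the error from below by an explicit geometric sequence that does not depend on the dimension (Theorem 2.1). The bound is positive for every tensor that is not orthogonally diagonalizable, and it holds for any choice of eigenpairs.
- We prove that every greedy step after the $n$th retains the fraction $8^{-m/2}n^{2-m}$ of the error (Theorem 2.2). This turns the convergence theorem of [1] into a two-sided estimate (Corollary 2.1).
- We show that the exponent $2-m$ is optimal and, for even $m$, that the ratio in the first bound must be exponentially small in $m$.
- For $m=4$ and large $n$, we construct a tensor and a greedy run that need $n^{3-o(1)}\ln(1/\varepsilon)$ steps for all accuracies $\varepsilon\le1/256$ simultaneously (Theorem 3.1). This matches the exponent in (1). For $n=2$ and $m\ge32$, we match (1) up to a constant on an open set of tensors.

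We close with some notation. Throughout, $m\ge3$ and $p=m-1$. Norms are Euclidean or Frobenius norms. The scalar $\mathscr Tu^m$ and the vector $\mathscr Tu^p$ are obtained by contracting $\mathscr T$ with copies of $u$. A tensor is orthogonally diagonalizable if it equals $\sum_j\mu_jv_j^m$ with orthonormal $v_j$. These tensors form a closed cone $\mathscr O$. For $\mathscr T\ne0$ we put

$$d(\mathscr T)=\min_{\mathscr D\in\mathscr O}\|\mathscr T-\mathscr D\|/\|\mathscr T\|\in[0,1].$$

We often use the following fact. If unit vectors $w_j$ satisfy $\sum_{l<j}\langle w_l,w_j\rangle^2\le\eta$, then all eigenvalues of their Gram matrix lie within $\sqrt{2\eta}$ of 1.

## 2. DEFLATION METHOD AND ITS ORDER OF CONVERGENCE

We state the method in a form that also covers exact local maximization.

**Algorithm 2.1**

*Initial step:* Take a non-zero $\mathscr T\in\mathscr S_{m,n}$ and set $\mathscr T^{(1)}=\mathscr T$.

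*Iterative step:* If $\mathscr T^{(k)}=0$, stop. Otherwise choose a unit vector $u_k$ and a real number $\lambda_k$ with $\mathscr T^{(k)}u_k^p=\lambda_ku_k$, and set $\mathscr T^{(k+1)}=\mathscr T^{(k)}-\lambda_ku_k^m$.

We call a run *greedy* if each $u_k$ maximizes $|\mathscr T^{(k)}u^m|$ on the unit sphere. Such a maximizer satisfies the eigenvalue equation [1, Lemma 2.1], so the greedy runs are precisely those considered in [1]. Write $c_{ij}=\langle u_i,u_j\rangle$.

**Lemma 2.1**
In every run, $\|\mathscr T^{(k+1)}\|^2=\|\mathscr T^{(k)}\|^2-\lambda_k^2$, and

$$\sum_{j=i+1}^k\lambda_jc_{ij}^p\,u_j=-\mathscr T^{(k+1)}u_i^p,\qquad 1\le i\le k. \tag{2}$$

*Proof*
The eigenvalue equation gives $\mathscr T^{(i+1)}u_i^p=0$. In particular, $\mathscr T^{(i+1)}$ is orthogonal to $u_i^m$, which proves the first assertion. Substituting $\mathscr T^{(i+1)}=\mathscr T^{(k+1)}+\sum_{j=i+1}^k\lambda_ju_j^m$ proves the second. □

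If $\mathscr T^{(k+1)}=0$ and no $\lambda_j$ vanishes, backward induction in (2) shows that the $u_j$ are orthonormal. This is the mechanism behind the result of [7]. To make it quantitative without losing a power of the error at each step, we truncate each equation in (2) at its own level.

Fix $k\ge1$, put $\kappa=5^{-1/2}$, and take any $\delta>0$ such that

$$\|\mathscr T^{(k+1)}\|\le(\delta\kappa^{2k+1})^p. \tag{3}$$

Order $|\lambda_1|,\dots,|\lambda_k|$ non-increasingly, and let $\rho(j)$ be the position of $|\lambda_j|$ in this order. Define

$$s_K=\|\mathscr T^{(k+1)}\|+\sum_{\rho(j)\ge K}|\lambda_j|,\qquad 1\le K\le k+1.$$

For $0\le i\le k$, let $K(i)$ be the least $K$ with $s_K\le(\delta\kappa^{K+i})^p$. It exists by (3), and it is non-decreasing in $i$. Finally, set

$$\varepsilon_i=(\delta\kappa^{K(i)+i})^p,\qquad J_i=\{j:\ i<j\le k,\ \rho(j)<K(i)\}.$$

**Lemma 2.2**
For $0\le i\le k$, the Gram matrix of $(u_j)_{j\in J_i}$ has no eigenvalue below $1/4$. If $i\ge1$, then also

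$$|\lambda_j|\,|c_{ij}|^p\le2\varepsilon_i\qquad\text{for } j\in J_i. \tag{4}$$

*Proof*
For $i\ge1$, equation (2) gives

$$\Big\|\sum_{j\in J_i}\lambda_jc_{ij}^pu_j\Big\|\le s_{K(i)}\le\varepsilon_i.$$

Thus the first assertion implies (4) for the same $i$. We prove the first assertion by downward induction, starting with the empty set $J_k$.

Let $i<k$, take $j\in J_i$, and put $t=K(i)-\rho(j)\ge1$. Minimality of $K(i)$ gives $s_{\rho(j)}>\kappa^{-pt}\varepsilon_i$. Since $\kappa^{pt}\le1/5$, we obtain

$$t|\lambda_j|\ge s_{\rho(j)}-s_{K(i)}\ge\tfrac45\kappa^{-pt}\varepsilon_i>0.$$

If $l\in J_i$ and $l<j$, then $j\in J_l$ and $\varepsilon_l\le\kappa^{p(l-i)}\varepsilon_i$. By the induction hypothesis, (4) holds for $l$. Hence $|c_{lj}|^p\le\frac52t\,\kappa^{p(t+l-i)}$. As $p\ge2$, it follows that

$$c_{lj}^2\le\tfrac52\,t\,5^{-t}\,5^{-(l-i)}.$$

Different indices $j$ have different values of $t$. Therefore

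$$\sum_{l,j\in J_i,\ l<j}c_{lj}^2\le\frac52\sum_{t\ge1}t5^{-t}\sum_{r\ge1}5^{-r}=\frac{25}{128}.$$

All eigenvalues of the Gram matrix are thus at least $1-5/8>1/4$. □

We can now prove the first main result.

**Theorem 2.1**
Let $m\ge3$ and $0\ne\mathscr T\in\mathscr S_{m,n}$. After $k\ge1$ steps of any run of Algorithm 2.1,

$$\|\mathscr T^{(k+1)}\|\ \ge\ \left(\frac{d(\mathscr T)}{\sqrt{2m}\;5^k}\right)^{m-1}\|\mathscr T\|. \tag{5}$$

*Proof*
Normalize $\|\mathscr T\|=1$, so that all $|\lambda_j|\le1$. It suffices to show that (3) implies

$$d(\mathscr T)\le\sqrt{2m}\,\kappa\delta, \tag{6}$$

because the infimum of the admissible values of $\kappa\delta$ is $5^k\|\mathscr T^{(k+1)}\|^{1/p}$. We may assume $\kappa\delta\le1$, since otherwise (6) is trivial.

Write $K=K(0)$ and $J=J_0$. Then $|J|=K-1$ and

$$\Big\|\mathscr T-\sum_{j\in J}\lambda_ju_j^m\Big\|\le s_K\le(\delta\kappa^K)^p\le\delta\kappa^K.$$

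The vectors $(u_j)_{j\in J}$ are independent by Lemma 2.2. Apply the Gram–Schmidt process in increasing order of $j$ to obtain orthonormal vectors $v_j$. Let $\theta_j$ be the length of the projection of $u_j$ on the span of its predecessors in $J$. The Gram matrix bound and (4) give

$$\theta_j^2\le4\sum_{l\in J,\ l<j}c_{lj}^2\le8|\lambda_j|^{-2/p}\delta^2\kappa^{2K}\sum_{l\ge1}5^{-l}.$$

Hence $\lambda_j^2\theta_j^2\le2\delta^2\kappa^{2K}$. By Bernoulli's inequality,

$$\|u_j^m-v_j^m\|^2=2-2(1-\theta_j^2)^{m/2}\le m\theta_j^2.$$

Consequently,

$$d(\mathscr T)\le\Big\|\mathscr T-\sum_{j\in J}\lambda_jv_j^m\Big\|\le\big(1+(K-1)\sqrt{2m}\big)\delta\kappa^K\le\sqrt{2m}\,\delta K\kappa^K.$$

Since $\kappa<1/2$, we have $K\kappa^K\le\kappa$. This proves (6). □

**Remark 2.1**
Inequality (5) is also a stable converse of [1, Theorem 2.2]. If some run reaches relative error $\varepsilon$ in $k$ steps, then $d(\mathscr T)\le\sqrt{2m}\,5^k\varepsilon^{1/(m-1)}$.

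Theorem 2.1 leaves room for occasional steps that remove almost the whole residual. In a greedy run, such steps can occur only at the beginning.

**Theorem 2.2**
Let $m\ge3$. Every step $k>n$ of a greedy run in $\mathscr S_{m,n}$ satisfies

$$\|\mathscr T^{(k+1)}\|\ge8^{-m/2}\,n^{2-m}\,\|\mathscr T^{(k)}\|.$$

*Proof*
Put $\mathscr R=\mathscr T^{(k+1)}$. Note that $\lambda_k\ne0$, since $\mathscr T^{(k)}\neq0$. Suppose that

$$7\|\mathscr R\|^2\le8^{-p}n^{2-2p}\lambda_k^2. \tag{7}$$

We claim that, for $i=k,k-1,\dots,k-n$,

$$\sum_{i\le l<j\le k}c_{lj}^2\le\frac18\qquad\text{and}\qquad\min_{i\le j\le k}|\lambda_j|\ge\frac78|\lambda_k|. \tag{8}$$

This is clear for $i=k$. Assume it for $i+1$. The Gram matrices of $(u_j)_{i<j\le k}$ and of $(u_j^p)_{i<j\le k}$ then have their spectra in $[1/2,3/2]$. Use the lower spectral bound in (2), and apply the upper one to each slice of $\mathscr R$. Together with $\|\mathscr Ru_i^p\|\le\|\mathscr R\|$, this gives

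$$\frac12\sum_{i\le l<j\le k}\lambda_j^2c_{lj}^{2p}\le\sum_{l=i}^k\|\mathscr Ru_l^p\|^2\le\frac52\|\mathscr R\|^2.$$

Since $5(8/7)^2<7$, inequality (7) yields $\sum c_{lj}^{2p}\le8^{-p}n^{2-2p}$. The sum has at most $n^2$ terms, so Hölder's inequality proves the first part of (8).

For the second part, let $h$ maximize $|\lambda_j|$ over $i<j\le k$. If $|\lambda_i|>|\lambda_h|$, there is nothing to prove. Otherwise, the greedy choice gives

$$|\lambda_i|\ge|\mathscr T^{(i)}u_h^m|=\Big|\lambda_h+\sum_{l=i}^{h-1}\lambda_lc_{lh}^m\Big|\ge\frac78|\lambda_h|\ge\frac78|\lambda_k|.$$

This proves the claim.

For $i=k-n$, inequality (8) makes $n+1$ vectors of $\mathbb R^n$ linearly independent. Thus (7) is false, and

$$\|\mathscr T^{(k)}\|^2=\lambda_k^2+\|\mathscr R\|^2\le8^{p+1}n^{2p-2}\|\mathscr R\|^2. \qquad\square$$

Combining the two theorems with (1) gives the following sharpened form of [1, Theorem 2.1]. Its upper estimates are the known ones.

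**Corollary 2.1**
Let $m\ge3$, and suppose that $\mathscr T\in\mathscr S_{m,n}$ is not orthogonally diagonalizable. Then every greedy run is infinite, $\mathscr T=\sum_{k\ge1}\lambda_ku_k^m$, and

$$8^{-m/2}n^{2-m}\le\frac{\|\mathscr T^{(k+1)}\|}{\|\mathscr T^{(k)}\|}\le\sqrt{1-\alpha_{m,n}^2}\qquad\text{for all }k>n.$$

The number $k(\varepsilon)$ of steps needed for relative error $\varepsilon\in(0,1)$ satisfies

$$\frac{\log_5(1/\varepsilon)}{m-1}-\log_5\frac{\sqrt{2m}}{d(\mathscr T)}\ \le\ k(\varepsilon)\ \le\ \big\lceil2n^{m-1}\ln(1/\varepsilon)\big\rceil.$$

## 3. EXTREMAL EXAMPLES

We first test the lower bounds and then turn to slowly convergent runs. When convenient, we identify a tensor with its homogeneous form.

**Example 3.1**
Let $m\ge4$ be even and $n=2$. Put

$$\gamma=2^{1-m/2},\qquad\mathscr P=e_1^m+e_2^m,\qquad\mathscr Q=\Big(\frac{e_1+e_2}{\sqrt2}\Big)^m+\Big(\frac{e_1-e_2}{\sqrt2}\Big)^m.$$

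Both forms take values in $[\gamma,1]$ on the unit circle. Hence $\mathscr T=\mathscr P-\gamma\mathscr Q$ and $\mathscr T-(1-\gamma^2)e_1^m$ take values in $[-\gamma,1-\gamma^2]$. They attain $1-\gamma^2>\gamma$ at $e_1$ and $e_2$, respectively. Two greedy steps therefore leave

$$\mathscr T-(1-\gamma^2)\mathscr P=-\gamma(\mathscr Q-\gamma\mathscr P),$$

which is a rotated copy of $-\gamma\mathscr T$. Repeating these steps gives $\|\mathscr T^{(2j+1)}\|=\gamma^j\|\mathscr T\|$. The run is infinite, so $d(\mathscr T)>0$ by [1, Theorem 2.2]. Thus the ratio $5^{1-m}$ in (5) cannot be replaced by a number larger than $2^{(2-m)/4}$.

**Example 3.2**
We show that the power $n^{2-m}$ in Theorem 2.2 is optimal. Fix $m\ge3$ and let $n$ be large. Implied constants depend only on $m$.

Take unit vectors $u_1,\dots,u_{n+1}\in\mathbb R^n$ forming a regular simplex. Then $c_{ij}=c:=-1/n$ for $i\ne j$, and

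$$\sum_j\langle u_j,x\rangle^2=(1+1/n)\|x\|^2. \tag{9}$$

Put $\lambda_j=2-(j-1)/n$ and $g_i=-c^p\sum_{j>i}\lambda_ju_j$. By (9), $\|g_i\|=O(n^{1/2-p})$.

Consider the linear map $\mathcal L\mathscr R=(\mathscr Ru_i^p)_{i\le n+1}$ on $\mathscr S_{m,n}$. Its adjoint sends $(y_i)$ to the symmetrization of $\sum_iu_i^p\otimes y_i$. Using (9) for the off-diagonal terms, we find

$$m\|\mathcal L^*y\|^2=\sum_{i,j}\big(c_{ij}^p\langle y_i,y_j\rangle+p\,c_{ij}^{p-1}\langle y_i,u_j\rangle\langle y_j,u_i\rangle\big)\ge(1-2mn^{1-p})\sum_i\|y_i\|^2.$$

So there is a tensor $\mathscr R$ with $\mathscr Ru_i^p=g_i$ for all $i$ and $\|\mathscr R\|=O(n^{2-m})$. The tensors $\mathscr T^{(i)}=\mathscr R+\sum_{j\ge i}\lambda_ju_j^m$ satisfy $\mathscr T^{(i)}u_i^p=\lambda_iu_i$.

To check that these steps are greedy, let the unit vector $x$ maximize $|\mathscr T^{(i)}x^m|$, and put $t=\max_{j\ge i}|\langle u_j,x\rangle|$. By (9),

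$$\lambda_i\le|\mathscr T^{(i)}x^m|\le\lambda_it^{m-2}(1+1/n)+O(1/n).$$

Up to sign, we can therefore write $x=tu_j+v$ with $j\ge i$, $v\perp u_j$ and $\|v\|^2=O(1/n)$.

Let $\mathscr E=\mathscr T^{(i)}-\lambda_ju_j^m$. By (9), its multilinear form has norm $O(1)$, and $\mathscr Eu_j^{m-2}v^2=O(\|v\|^2/n)$. Expanding in $v$ gives, for large $n$,

$$|\mathscr T^{(i)}x^m|\le\lambda_j-\tfrac12\|v\|^2+O(\|\mathscr Eu_j^p\|).$$

The vector $\mathscr Eu_j^p=c^p\sum_{i\le l<j}\lambda_lu_l$ has norm $O(n^{-3/2})$ and vanishes when $j=i$. Since $\lambda_j\le\lambda_i-1/n$ for $j>i$, we must have $j=i$ and $v=0$. Thus the run is greedy, and at step $k=n+1$,

$$\|\mathscr T^{(k+1)}\|/\|\mathscr T^{(k)}\|\le\|\mathscr R\|=O(n^{2-m}).$$

We next construct a quartic tensor whose run stays slow forever. We first find a short exact cycle in dimension 16. We then place almost $n^3$ copies of it in $\mathbb R^n$ so that they do not disturb one another. The cycle uses quadratic-phase bases, familiar from Kerdock codes [11]. The packing is related to the Latin hypercube constructions of [8].

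Index the coordinates of $\mathbb R^{16}$ by $a\in\mathbb F_2^4$. Put $Q_0(a)=0$, $Q_1(a)=a_1a_2$ and $Q_2(a)=a_3a_4$. Define orthonormal bases and quartic forms by

$$B_i=\Big\{\tfrac14\big((-1)^{Q_i(a)+b\cdot a}\big)_a:\ b\in\mathbb F_2^4\Big\},\qquad P_i(z)=\sum_{w\in B_i}\langle w,z\rangle^4.$$

For $\{i,i'\}=\{1,2\}$, set $F_i=(20P_0-16P_i-4P_{i'})/15$. Then

$$F_i-P_0+P_i=\tfrac14F_{i'}. \tag{10}$$

**Lemma 3.1**
For $i=1,2$, every monomial of $F_i$ involves four distinct variables. On the unit sphere,

$$-\tfrac34\le F_i\le1,\qquad F_i-P_0\ge-1.$$

Moreover, $F_i=1$ on $B_0$ and $F_i-P_0=-1$ on $B_i$.

*Proof*
Summation over $b$ shows that only quadruples of indices with sum zero occur in $P_0,P_1,P_2$. If two indices of such a quadruple coincide, so do the other two, and its coefficient is the same in all three forms. These terms cancel in $F_i$.

The bases $B_0$ and $B_i$ split into groups of four vectors that span the same four mutually orthogonal subspaces. In dimension four, the sum of the fourth powers of the coordinates of a unit vector lies in $[1/4,1]$. Hence $P_0\le4P_i$ and $P_i\le4P_0$.

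Within one of these subspaces, the inner products between $B_0$ and $B_i$ are $\pm1/2$. All inner products between $B_1$ and $B_2$ are $\pm1/4$. So $(P_0,P_i,P_{i'})$ equals $(1,\frac14,\frac14)$ on $B_0$ and $(\frac14,1,\frac1{16})$ on $B_i$. This gives the stated values.

We now use a standard argument for unbiased bases. The traceless matrices that are diagonal in $B_1$ are orthogonal to those that are diagonal in $B_2$. For unit $z$, the projections of $zz^\top-I/16$ on these two spaces have squared norms $P_1(z)-1/16$ and $P_2(z)-1/16$. Thus $P_1+P_2\le17/16$. Since each $P_j\le1$, we obtain

$$15F_i\le15P_0\le15,\qquad-15F_i\le11P_i+4P_{i'}\le\tfrac{45}4,$$

$$-15(F_i-P_0)\le\tfrac{59}4P_i+4P_{i'}\le15. \qquad\square$$

Let $N$ be a large prime, and set

$$M=N^3,\qquad L=\ln N,\qquad\mu=L^{-8},\qquad D=\lceil12L^{17}\rceil.$$

Identify the 16 indices $a$ with distinct elements of $\mathbb F_N$. Let $\pi_1,\dots,\pi_M$ be the polynomials of degree at most two over $\mathbb F_N$. Any two of them agree at no more than two points.

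Choose unit vectors $\xi_1,\dots,\xi_M\in\mathbb R^D$ with $|\langle\xi_s,\xi_t\rangle|\le\mu$ for $s\ne t$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability less than $N^6e^{-D\mu^2/2}\le1$.

Write $x\in\mathbb R^{16ND}$ as a family of vectors $x_{a,y}\in\mathbb R^D$, with $y\in\mathbb F_N$. Given signs $\sigma_{s,a}$, define $Z_s:\mathbb R^{16ND}\to\mathbb R^{16}$ by

$$(Z_sx)_a=\sigma_{s,a}\langle\xi_s,x_{a,\pi_s(a)}\rangle.$$

Each $Z_s^\top$ is an isometry. For $i=1,2$ and $0\le r\le M$, put

$$G_{i,r}(x)=\frac14\sum_{s\le r}F_{i'}(Z_sx)+\sum_{s>r}F_i(Z_sx).$$

**Lemma 3.2**
For all large primes $N$, the signs can be chosen so that, on the unit sphere and for $i=1,2$,

$$G_{i,r}\le1\quad(0\le r\le M),\qquad G_{i,r-1}-P_0\circ Z_r\ge-1\quad(1\le r\le M). \tag{11}$$

*Proof*
We separate light and heavy contributions, in the spirit of Friedman, Kahn and Szemerédi [12]. All error terms are uniform in $i$, $r$ and the unit vector $x$ as $N\to\infty$.

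Put $\tau=L^{-7/2}$ and $w_{s,a}=\|x_{a,\pi_s(a)}\|$. Write $Z_sx=\ell_s+h_s$, where $\ell_{s,a}$ is the point of $[-\tau w_{s,a},\tau w_{s,a}]$ nearest to $(Z_sx)_a$. Then $\|\ell_s\|\le\tau$ and $|h_{s,a}|\le|(Z_sx)_a|\le w_{s,a}$.

*Step 1: heavy parts.* For a unit vector $v\in\mathbb R^D$, let $H=\{s:|\langle\xi_s,v\rangle|>\tau\}$ and $\Sigma=\sum_{s\in H}\langle\xi_s,v\rangle^2$. Gershgorin's theorem gives $\tau^2|H|\le\Sigma\le1+\mu|H|$, so $\Sigma\le(1-1/L)^{-1}$. Apply this to the direction of each non-zero $x_{a,y}$ and sum. We get

$$\sum_s\|h_s\|^2\le1+o(1). \tag{12}$$

*Step 2: mixed products.* Three values determine $\pi_s$. For distinct $a,a',a''$, it follows that

$$\sum_sw_{s,a}^2w_{s,a'}^2w_{s,a''}^2\le1. \tag{13}$$

Consider a product over four distinct indices $a$ of factors $\ell_{s,a}$ or $h_{s,a}$, in which both kinds occur. By (12), (13) and the Cauchy–Schwarz inequality, the sum over $s$ of its absolute values is $O(\tau)$.

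*Step 3: light products.* We choose the signs so that, for every set $A$ of four indices and every $r\le M$,

$$\sup_{\|x\|=1}\Big|\sum_{s\le r}\prod_{a\in A}\ell_{s,a}\Big|=o(1). \tag{14}$$

Observe that $\ell_{s,a}=\sigma_{s,a}\phi_s(x_{a,\pi_s(a)})$, where $\phi_s$ is 1-Lipschitz, does not depend on the signs, and satisfies $|\phi_s(v)|\le\tau\|v\|$.

For each $a$, sort the vectors $x_{a,y}$ by decreasing norm and divide them into consecutive groups of sizes $g=1,2,4,\dots$, the last possibly incomplete. This splits $(x_{a,y})_y$ into $O(L)$ pieces with disjoint supports. A piece of size $g$ has at most $g$ non-zero vectors, each of norm at most $g^{-1/2}$. Since $\phi_s(0)=0$, the sum in (14) splits into $O(L^4)$ sums, one for each quadruple of pieces.

The set of all pieces of size $g$ contains a net of at most $(N(3N^4)^D)^g\le N^{6Dg}$ elements that approximates each vector of a piece within $N^{-4}$. Passing to these nets changes each sum by at most $4/N$.

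Fix four net elements, and let $g$ be their largest size. Applying (13) to the other three shows that the squares of the summands add up to at most $\tau^8/g$. Take independent uniform signs $\sigma_{s,a}$. By Hoeffding's inequality, the sum exceeds $8\tau^4\sqrt{DL}$ in modulus with probability at most $2N^{-32Dg}$.

There are at most $N^{24Dg}$ quadruples of net elements of the given sizes, and $O(L^4N^3)$ choices of the sizes, $A$ and $r$. The total failure probability is therefore $o(1)$. For the remaining choices of signs, the left side of (14) is $O\big(L^4(\tau^4\sqrt{DL}+1/N)\big)=O(1/L)$.

*Step 4: localization.* Write any of the forms $G_{i,r}$ as $G=\sum_sf_s\circ Z_s$, where $f_s\in\{F_i,F_{i'}/4\}$. Lemma 3.1 and Steps 2 and 3 give

$$G(x)=\sum_sf_s(h_s)+o(1).$$

Using (12), Lemma 3.1 and $\|Z_rx-h_r\|\le\tau$, we deduce

$$|G(x)|\le\max_s\|Z_sx\|^2+o(1),$$

$$G_{i,r-1}(x)-P_0(Z_rx)\ge-\tfrac34-\tfrac14\|Z_rx\|^2-o(1).$$

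So (11) can fail only where $\|Z_sx\|=1-o(1)$ for some $s$, with $s=r$ in the case of the second inequality.

*Step 5: local estimate.* At such a point, write $x=e+v$ with $e=Z_s^\top Z_sx$. Then $v\perp e$ and $\|v\|=o(1)$. Let $S=G-f_s\circ Z_s$, where $G$ is $G_{i,r}$ for the first inequality and $G_{i,r-1}$ for the second. By Step 4 and polarization, the symmetric 4-linear form of $S$ has norm $O(1)$.

For $t\ne s$, the vector $Z_te$ has at most two non-zero entries, each of modulus at most $\mu$. Hence $S(e+v)$ has no terms of degree zero or one in $v$. Its quadratic part consists of boundedly many sums

$$\sum_{t\ne s}\beta_t(Z_te)_a(Z_te)_{a'}(Z_tv)_b(Z_tv)_{b'},\qquad\beta_t=O(1),$$

with distinct $a,a',b,b'$. Only those $t$ for which $\pi_t$ and $\pi_s$ agree at $a$ and $a'$ contribute. Among them, each of the values $\pi_t(b)$ and $\pi_t(b')$ determines $t$. By the Cauchy–Schwarz inequality, each sum is $O(\mu^2\|v\|^2)$. Therefore, for large $N$,

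$$|S(x)|=O(\mu^2\|v\|^2+\|v\|^3)\le\|v\|^2.$$

By Lemma 3.1, $f_s(Z_sx)\le\|e\|^4$ and $(F_i-P_0)(Z_sx)\ge-\|e\|^4$. Since $\|e\|^4\le1-\|v\|^2$, both inequalities in (11) follow. □

**Theorem 3.1**
There is an absolute constant $C$ such that, for all large $n$, some non-zero $\mathscr T\in\mathscr S_{4,n}$ has a greedy run with

$$\|\mathscr T^{(k+1)}\|\ge\frac1{16}\exp\Big(-\frac{Ck(\ln n)^{51}}{n^3}\Big)\|\mathscr T\|\qquad\text{for all }k\ge1.$$

*Proof*
By Bertrand's postulate, we can choose a prime $N$ of order $n/(\ln n)^{17}$ with $16ND\le n$. Take the signs from Lemma 3.2, and let $\mathscr T$ be the tensor of $G_{1,0}$, padded with zeros.

Suppose that the current residual is $G_{i,r-1}$. Subtract the 16 tensors $(Z_r^\top w)^4$, $w\in B_0$, one at a time. Then add the 16 tensors $(Z_r^\top w)^4$, $w\in B_i$, one at a time. By (10), the result is $G_{i,r}$.

Every intermediate form is at least $G_{i,r-1}-P_0\circ Z_r$ and at most $\max\{G_{i,r-1},G_{i,r}\}$. By Lemma 3.2, its modulus on the unit sphere is at most 1. The terms with $s\ne r$ vanish on the range of $Z_r^\top$. By Lemma 3.1 and the orthonormality of the bases, the current form therefore equals $1$ at the next chosen vector during the first 16 steps, and $-1$ during the last 16. Thus all 32 steps are greedy.

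Since $G_{i,M}=G_{i',0}/4$, the residual after $64M$ steps is exactly $\mathscr T/16$, and the process repeats. The residual norms decrease, so

$$\|\mathscr T^{(k+1)}\|\ge16^{-\lceil k/(64N^3)\rceil}\|\mathscr T\|. \qquad\square$$

For $m=4$, large $n$ and every $\varepsilon\le1/256$, the worst-case number of greedy steps therefore lies between constant multiples of $n^3(\ln n)^{-51}\ln(1/\varepsilon)$ and $n^3\ln(1/\varepsilon)$. For binary tensors of large order, slow convergence holds on an open set and for every choice of maximizers.

**Example 3.3**
Let $n=2$ and $m\ge32$. For $u=(\cos t,\sin t)$, write $\mathscr Tu^m=\sum_{j=0}^ma_je^{\mathrm i(m-2j)t}$. Expansion in the unitary basis $(e_1\pm\mathrm ie_2)/\sqrt2$ gives

$$\|\mathscr T\|^2=2^m\sum_j|a_j|^2\binom mj^{-1}.$$

Let $\Pi$ be the orthogonal projection that keeps the terms $j=0$ and $j=m$. Then $\|\Pi u^m\|^2=2^{1-m}=:\alpha^2$. Put $X=\|\Pi\mathscr T\|$, $Y=\|\mathscr T-\Pi\mathscr T\|$ and

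$$\Phi(\mathscr T)=X^2-Y^2=2\|\Pi\mathscr T\|^2-\|\mathscr T\|^2.$$

By Parseval's identity, a greedy step $\lambda u^m$ satisfies $\lambda^2\ge\sum_j|a_j|^2\ge m2^{-m}Y^2\ge16\alpha^2Y^2$. Consequently,

$$\Phi(\mathscr T-\lambda u^m)-\Phi(\mathscr T)\ge\lambda^2-4|\lambda|\alpha X\ge\tfrac12\lambda^2-8\alpha^2X^2\ge-8\alpha^2\Phi(\mathscr T).$$

Every greedy run that starts in the non-empty open cone $\{\Phi>0\}$ thus satisfies

$$(1-8\alpha^2)^k\,\Phi(\mathscr T)\le\|\mathscr T^{(k+1)}\|^2\le(1-\alpha^2)^k\|\mathscr T\|^2\qquad\text{for all }k.$$

Two questions remain open. We have not determined the best constant in place of 5 in Theorem 2.1. For fixed $m\ge3$ other than 4, we do not know whether an entire run can need $n^{m-1-o(1)}$ steps per digit of accuracy.
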